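\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\bar{x}}
\newcommand{\xh}{\hat{x}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{One-Bit Compressed Sensing in $T$ Shots:\\ The Optimal Trade-off between Iterations and Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
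A $k$-sparse unit vector in $\R^d$ can be estimated from $n$ Gaussian 1-bit measurements by one matrix-vector product followed by hard thresholding. The resulting error is the square root of the best possible one, which is reached by iterating. We determine how much accuracy each iteration can buy. With $T$ rounds of multiplication by the sensing matrix and its transpose, the minimax error is
\[
\Theta\Big(\big(k\log(ed/k)/n\big)^{1-2^{-T}}\Big)
\]
with absolute constants, provided that $k\ge CT^3$ and $n\ge k\log(ed/k)$. The lower bound is unconditional, and it allows unlimited computation and many products per round. Hence one-shot hard thresholding is optimal for one round, binary iterative hard thresholding is optimal at every iteration up to logarithmic factors, and the optimal sample complexity for accuracy $\epsilon$ takes $\log_2\log(1/\epsilon)\pm O(1)$ rounds. We also obtain the tight trade-off for random sign flips, for sparse logistic and probit regression, and for support recovery. Under sign flips, the same exponent governs algorithms that make many arbitrary statistical queries in each round.
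\end{abstract}

\section{Introduction}

An estimator for high-dimensional data consumes two resources, observations and computation. When the data matrix is large, or is available only as an operator, the usual measure of computation is the number of times one has to multiply by it in sequence. Two questions then arise: {\bfseries a)} how accurate can an estimator be if it does not iterate; and {\bfseries b)} how many iterations does it take to extract all the accuracy that the data contain?

We answer both for 1-bit compressed sensing (CS) \cite{BB08}. Here a $k$-sparse unit vector $\xb\in\R^d$ is observed through
\begin{equation}\label{eq:clean}
y_i=\sign(\ip{a_i}{\xb}),\qquad i=1,\dots,n,
\end{equation}
where the $a_i$ are independent standard Gaussian vectors that form the rows of a matrix $A$. Throughout, $K:=k\log(ed/k)$. The literature falls into three groups.

\paragraph{One-Shot Estimators.}
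Several works avoid iteration by thresholding the vector $A^\top y$ \cite{ZYJ14,PVY17,Shen20}. Our starting point is the paper of Shen \cite{Shen20}, who gave a short proof that keeping the $k$ largest entries and normalizing yields error $\epsilon$ from $O(\epsilon^{-2}k\log d)$ measurements. He contrasted this with the $O(\epsilon^{-1}k\log d)$ measurements that suffice for the non-convex program of \cite{JLBB13}, for which no efficient solver was known.

\paragraph{Iterative Estimators.}
The rate $\epsilon^{-1}$ has since been attained by normalized binary iterative hard thresholding (BIHT) \cite{FJPY22,MM22}. Matsumoto and Mazumdar \cite{MM22} showed that, with $\tilde O(K/\epsilon)$ measurements, the $T$th iterate has error $O(\epsilon^{1-2^{-T}})$. Later works treat generalized linear models \cite{MM25}, the unnormalized iteration \cite{MMu26}, and signals that are not exactly sparse \cite{CM26}.

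\paragraph{Lower Bounds.}
The lower bounds in this literature count measurements \cite{JLBB13,ABK17,HM24,CMY26}. They do not distinguish one iteration from many. In particular, they leave open whether a cleverer treatment of one or two products could already achieve the rate $\epsilon^{-1}$.

\subsection{Our Contributions}

We prove that it cannot. With $T$ rounds of products, the number of measurements needed for error $\epsilon$ is
\[
n=\Theta\big(K\,\epsilon^{-2^T/(2^T-1)}\big),
\]
so the exponents for $T=1,2,3,4$ are $2$, $4/3$, $8/7$ and $16/15$. The main result is the lower bound (Theorem~\ref{thm:lower}). It places no restriction on how the products are chosen or processed, and it persists when a round contains many of them. A reweighted form of the one-shot estimator matches it up to an absolute constant (Theorem~\ref{thm:upper}).

We then determine the corresponding trade-offs for noisy measurements (Theorem~\ref{thm:noisy}) and for support recovery (Theorem~\ref{thm:supp}). Finally, a separate argument shows that, under sign flips, the exponent $1-2^{-T}$ remains optimal when linear products are replaced by arbitrary statistical queries (Theorem~\ref{thm:sq}).

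\subsection{Related Works}

Lower bounds on the number of matrix-vector products are known for principal component analysis \cite{SER18} and for linear systems \cite{BHSW20,DEM26}, where the obstacle is a small eigenvalue gap or a large condition number. In our problem $A$ is well conditioned on sparse vectors, and the obstacle is quantization. The closest lower bounds are the asymptotic results of \cite{CMW20,MW22} for first-order methods, which we discuss in Section~\ref{sec:compare}.

In learning theory, \eqref{eq:clean} is the problem of learning a sparse halfspace. Fast rates are obtained there by repeatedly concentrating on the examples near the current decision boundary \cite{BBZ07,DKS18,ZSA20}. Our results say how many such stages are unavoidable. Interaction is known to be necessary for efficient distribution-free learning of halfspaces from statistical queries \cite{DF19}. Under the Gaussian distribution one round suffices for learning, and the number of rounds determines the rate.

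\paragraph{Notation.}
We write $\nm{\cdot}$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $P_U$ for the orthogonal projection onto a subspace $U$. The operator $\Hk$ keeps the $k$ entries of largest magnitude and zeroes the others. The standard normal density and distribution function are $\varphi$ and $\Phi$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letters $c,C$ denote positive absolute constants that may differ between occurrences, while subscripted constants are fixed.

\paragraph{Overview.}
Section~\ref{sec:prelim} defines the model and the estimator. Section~\ref{sec:main} states the main results, sketches the proof, and compares with prior works. Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{signal} is a unit vector in $\R^d$ with at most $k$ non-zero entries. We allow each bit to be flipped with probability $p\in[0,1/2)$:
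\begin{equation}\label{eq:model}
y_i=\zeta_i\sign(\ip{a_i}{\xb}),\qquad \Pr(\zeta_i=-1)=p=1-\Pr(\zeta_i=1).
\end{equation}
The rates are expressed through
\[
\kappa:=1-2p,\qquad \rho:=\frac{K}{\kappa^2n}.
\]

\subsection{Decoders with $T$ Shots}

\begin{definition}\label{def:decoder}
A \emph{$T$-shot decoder with budget $(r,q)$} is given $y$ and the parameters of the model, and accesses $A$ in $T$ rounds. Each round has two steps.
\begin{enumerate}[nosep]
\item \emph{Forward queries.} The decoder submits a list of vectors $u\in\R^d$ and then receives all the products $Au$.
\item \emph{Backward queries.} It submits vectors $w\in\R^n$, one after another, and receives $A^\top w$ for each.
\end{enumerate}
It makes at most $r$ forward and $q$ backward queries in total, and finally outputs $\xh\in\R^d$. The answers are exact. The queries and the output are arbitrary measurable, possibly randomized, functions of everything seen so far.
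\end{definition}

The gradient of any loss of the form $x\mapsto\mathcal L(Ax,y)$ costs one query of each kind. Budget $(T,T)$ therefore covers all methods based on $T$ gradient or subgradient evaluations, including projected, proximal and accelerated gradient descent and BIHT. It also covers approximate message passing. Larger budgets allow gradients at many points in parallel. Since $Ae_j$ is a column of $A$, they also allow pursuit methods that refit exactly on a candidate support in every round.

\subsection{The $T$-Shot Estimator}\label{sec:alg}

Let $C_0$ be a large absolute constant, and suppose that $C_04^T\rho\le1$. Take disjoint batches $S_1,\dots,S_T$ of rows with $|S_t|=\lfloor n/2^{T+1-t}\rfloor$, and set
\begin{equation}\label{eq:schedule}
b_0=1,\qquad b_t=\sqrt{\rho_tb_{t-1}},\qquad \rho_t=C_04^{T+1-t}\rho .
\end{equation}
Start from any signal $u$. In round $t$, put $b=b_{t-1}$ and compute
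\begin{equation}\label{eq:step}
\omega_i=e^{-(b^{-2}-1)\ip{a_i}{u}^2/2},\qquad
v=\big(I+(b^{-2}-1)uu^\top\big)\frac1{|S_t|}\sum_{i\in S_t}\omega_iy_ia_i,\qquad
u\leftarrow\frac{\Hk(v)}{\nm{\Hk(v)}}.
\end{equation}
The output is the final $u$. If $C_04^T\rho>1$, we first decrease $T$ until the condition holds or $T=0$.

The first round has $b=1$ and is the estimator of \cite{Shen20}. The later rounds use the Gaussian reweighting of \cite{DKS18}. The whole procedure is a $T$-shot decoder with budget $(T-1,T)$. Because the batches are disjoint, it can also be run in one pass over the rows with $O(nd)$ time and $O(d)$ memory.

\section{Main Results}\label{sec:main}

We make two standing assumptions.
\begin{enumerate}[label=$(A\arabic*)$,leftmargin=*]
\item\label{a1} The vectors $a_i\sim N(0,I_d)$ and the signs $\zeta_i$ are mutually independent.
\item\label{a2} The sample size satisfies $\rho\le1$.
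\end{enumerate}
A lower bound must also limit the budget, since $d$ forward or $n$ backward queries reveal all of $A$. For a small absolute constant $c_0$, we require the following.
\begin{enumerate}[label=$(A\arabic*)$,start=3,leftmargin=*]
\item\label{a3} $k\ge2(T+1)$, \ $1\le r\le c_0\sqrt{kd}/T$, \ and \ $1\le q\le c_0K/T^2$.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Assume \ref{a1}, \ref{a2} and \ref{a3}. For every $T$-shot decoder with budget $(r,q)$, there is a signal $\xb$ such that, with probability at least $9/10$,
\[
\nm{\xh-\xb}\ge c\,\rho^{1-2^{-T}}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume \ref{a1} and \ref{a2}. For every $T\ge1$ and every signal $\xb$, the estimator of Section~\ref{sec:alg} satisfies, with probability at least $1-e^{-K}$,
\[
\nm{\xh-\xb}\le C\rho^{1-2^{-T}}.
\]
\end{theorem}

\begin{remark}
For budget $(T,T)$, Assumption~\ref{a3} holds once $k\ge CT^3$. This is mild, because the rate is within a factor of $2$ of its limit $\rho$ as soon as $2^T\ge\log_2(1/\rho)$. No relation between $n$ and $d$ is assumed, and $k=d$ is allowed. Together, the theorems show that spending the whole budget in \ref{a3} improves on a single pair of products per round by at most a constant factor.
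\end{remark}

\subsection{Noiseless 1-Bit CS}

We solve for $n$, noting that a decoder can always ignore some of the rows.

\begin{corollary}
Consider the model \eqref{eq:clean}, and let $k\ge CT^3$ and $\epsilon\le c$. The least $n$ for which some $T$-shot decoder with budget $(T,T)$ estimates each signal to within $\epsilon$ with probability $2/3$ is
\[
\Theta\Big(\frac K\epsilon\cdot\epsilon^{-1/(2^T-1)}\Big).
\]
In particular, it is $O(K/\epsilon)$ if and only if $T\ge\log_2\log(1/\epsilon)-O(1)$.
\end{corollary}

\subsection{Noisy 1-Bit CS}

The two theorems already show that sign flips cost a factor of order $(1-2p)^{-2}$ in sample size, for every $T$. Noise may also enter before quantization:
\begin{equation}\label{eq:noisy}
y_i=\zeta_i\sign(\ip{a_i}{\xb}+\nu\varepsilon_i),\qquad 0<\nu\le1.
\end{equation}
The $\varepsilon_i$ are i.i.d.\ standard normal or standard logistic, and are independent of everything else. For $p=0$ this is sparse probit or logistic regression at temperature $\nu$.

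\begin{theorem}\label{thm:noisy}
Under the model \eqref{eq:noisy}, Theorems~\ref{thm:lower} and~\ref{thm:upper} hold with $\rho^{1-2^{-T}}$ replaced by
\[
\rho^{1-2^{-T}}+\sqrt{\rho\nu}.
\]
The estimator now uses $\max\{b_{t-1},\nu\}$ in place of $b_{t-1}$ in \eqref{eq:schedule} and \eqref{eq:step}.
\end{theorem}

For instance, let $\nu=\rho^\theta$ with $\theta\in[0,1)$ fixed, $k$ large and $\rho\to0$. Then the optimal rate $\sqrt{\rho\nu}$ takes exactly $\lceil\log_2\frac2{1-\theta}\rceil$ shots. One shot suffices at constant temperature, and more are needed as the noise decreases.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

We divide the coordinates into $T+1$ blocks and take $\xb$ proportional to $\sum_j\delta_j\xi_j$, where $\xi_j$ is a random sparse unit vector in block $j$ and $\delta_1=1$. Signals with several scales are a familiar device in sparse recovery lower bounds \cite{DIPW10}. We show that each round uncovers at most one scale.

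Say that block $j$ is \emph{exposed} once the span of the forward queries, restricted to that block, captures more than half of the squared norm of $\xi_j$. Until then, a constant fraction of the variance of $\delta_jA\xi_j$ is hidden from the forward queries and acts as noise of size $\delta_j$ (Lemma~\ref{lem:sim}). About $n\delta_j$ rows lie within this distance of the decision boundary. Each of them carries about $\kappa^2(\delta_{j+1}/\delta_j)^2$ nats of information about $\xi_{j+1}$. On the other hand, exposing block $j+1$ requires about $K$ nats (Lemma~\ref{lem:subspace}). The next block therefore stays hidden if
\[
\kappa^2n\,\delta_{j+1}^2/\delta_j\le cK,\qquad\text{that is,}\qquad \delta_{j+1}\le\sqrt{c\rho\,\delta_j}.
\]
Iterating gives $\delta_{T+1}\approx\rho^{1-2^{-T}}$.

The difficulty is that backward queries measure the masking noise itself, adaptively and with infinite precision. The information they carry about that noise is infinite, so it cannot be bounded by counting bits. The key lemma says that each such measurement nevertheless adds only $O(1)$ to our bound on the information about the signal.

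\begin{lemma}\label{lem:mask}
Let $\xi$ be a random unit vector, $G$ a standard Gaussian matrix with $n$ rows, $g\sim N(0,I_n)$, $\zeta$ as in \eqref{eq:model}, and $\mu\in\R^n$ a random vector whose coordinates have densities bounded by $\alpha$. Assume that these five are independent. Let $\Omega$ be side information that includes $(G,\mu)$ and is independent of $(\xi,g,\zeta)$. For $\tau>0$ put
\[
y_i=\zeta_i\sign\big(\mu_i+g_i+\tau(G\xi)_i\big).
\]
An observer who knows $(\Omega,y)$ makes at most $q$ adaptive, exact linear measurements of $g$, with outcomes $s$. Then
\[
I(\xi;\Omega,y,s)\le C\big(q+\kappa^2n\alpha\tau^2\big).
\]
\end{lemma}

To prove it, we reveal the noise in all rows outside a narrow window around the boundary. Given the labels and the signal, the remaining noise has a product distribution. The Brascamp--Lieb inequality bounds all its $q$-dimensional marginal densities pointwise, and a pointwise bound is unaffected by adaptivity.

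\subsection{Comparison to Prior Works}\label{sec:compare}

The exponent $1-2^{-T}$ first appeared as an upper bound in \cite{MM22}, and the ingredients of our estimator are known \cite{Shen20,DKS18}. The role of Theorem~\ref{thm:upper} is to match the lower bound without logarithmic loss and at every flip probability. The guarantee of \cite{MM22} holds for all signals simultaneously, whereas Theorem~\ref{thm:upper} concerns a fixed signal. Theorem~\ref{thm:lower} applies to both notions. It shows that in the noiseless model no decoder satisfying \ref{a3} converges faster than normalized BIHT, up to logarithmic factors in the error.

Celentano, Montanari and Wu \cite{CMW20} and Montanari and Wu \cite{MW22} proved that Bayes approximate message passing is optimal among general first-order methods. Their results give exact constants, which ours do not. They hold in the limit where $n/d$ converges to a constant, the signal entries follow a fixed distribution, the number of products is fixed, and the updates are Lipschitz. They therefore do not address sparsity $k=o(d)$, vanishing error, a growing number of rounds, or rounds with a growing number of products. Theorem~\ref{thm:lower} holds at finite sample size and covers all of these, with arbitrary updates.

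For logistic regression, the statistical limit was found in \cite{HM24}, and BIHT attains it up to logarithmic factors \cite{MM25}. Theorem~\ref{thm:noisy} adds the number of gradient evaluations that any method needs in order to reach it.

\section{Extensions}\label{sec:ext}

\subsection{Support Recovery}

Let $\xb_{\min}$ be the smallest magnitude of a non-zero entry of $\xb$. Shen \cite[Theorem~4.2]{Shen20} recovers the support when $\xb_{\min}\ge C\sqrt{k\log d/(\kappa^2n)}$, and conjectures that this condition cannot be improved much. We find the threshold for every number of shots.

\begin{theorem}\label{thm:supp}
Assume \ref{a1}, \ref{a2} and $k\le d^{0.9}$, and consider signals with exactly $k$ non-zero entries.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\xb_{\min}\ge C\rho^{1-2^{-T}}/\sqrt k$, then the estimator of Section~\ref{sec:alg} has $\supp(\xh)=\supp(\xb)$ with probability at least $1-e^{-K}-d^{-10}$.
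\item Under \ref{a3}, for every $T$-shot decoder there is a signal with $\xb_{\min}\ge c\rho^{1-2^{-T}}/\sqrt k$ whose support it finds with probability at most $1/10$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=0$ and $T=1$ the threshold is $\sqrt{\log d/n}$. This gain of $\sqrt k$ also follows from the $\ell_\infty$ bound in \cite{Shen20}; see \cite{MS25} for binary signals. Further shots lower the threshold to $\sqrt k\log d/n$, and the proof shows that full access to $A$ cannot lower it further. Thus the minimax sample complexity of support recovery is of order $\sqrt k\log d/\xb_{\min}$. This is smaller by a factor of $\sqrt k$ than what one gets by driving the optimal $\ell_2$ error below $\xb_{\min}$.
\end{remark}

\subsection{Statistical Queries}

Definition~\ref{def:decoder} excludes statistics that are nonlinear in the rows, such as full Hessians or higher moment tensors. These are captured by statistical queries \cite{Kearns98,FGRVX17}. A query is any function $f(a,y)$ of finite variance. The oracle may return any number within one standard error, $\sqrt{\Var(f)/n}$, of $\E f(a,y)$.

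\begin{theorem}\label{thm:sq}
Consider the model \eqref{eq:model} with $p\in(0,1/2)$. Let an algorithm make at most $Q\ge2$ statistical queries in $T$ batches, where each batch may depend on the answers to the earlier ones. If $k\ge C\log Q$, then there are a signal and a valid oracle such that, with probability at least $3/4$,
\[
\nm{\xh-\xb}\ge c\,\min\Big\{1,\frac{pk}{\kappa^2n\log Q}\Big\}^{1-2^{-T}}.
\]
Conversely, $T$ batches of $d$ queries suffice for error $C(k/(\kappa^2n))^{1-2^{-T}}$.
\end{theorem}

For constant $p$ and polynomially many queries, the two bounds differ by a factor of $O(\log d)$. The exponent of $n$ is unchanged even with $e^{ck}$ queries.

\section{Conclusion}\label{sec:con}

We have determined, up to absolute constants, the accuracy that $T$ rounds of matrix-vector products can achieve in 1-bit CS with Gaussian measurements. The $\epsilon^{-2}$ sample complexity of one-shot hard thresholding is the cost of using a single round, and each further round can take no more than a square root of the remaining factor in the error. Our bounds concern sequential access to the matrix rather than arithmetic operations. Two questions remain open: the trade-off for budgets beyond \ref{a3}, and the noiseless case of Theorem~\ref{thm:sq}.

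\appendix
\section{Omitted Proofs}

We use two standard facts about mutual information. First, $I(X;Y\mid Z)$ is at most the expected Kullback--Leibler (KL) divergence of the law of $Y$ given $(X,Z)$ from any \emph{reference law} that depends only on $Z$. Second, by Fano's inequality, if an event has probability at most $e^{-L}$ under the product of the marginals of $(X,Y)$, then its probability under the joint law is at most
\begin{equation}\label{eq:fano}
\big(I(X;Y)+\log2\big)/L .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mask}}

We begin with a bound on marginal densities. It adds an exponential tilt to an argument of \cite{Ball89,LPP16}.

\begin{lemma}\label{lem:BL}
Let $f_1,\dots,f_N$ be probability densities on $[-1,1]$ with $f_i\le M_i$ and means $m_i$. Let $W$ be a $q\times N$ matrix with orthonormal rows, and put $\gamma_i=\nm{We_i}^2$. For every $s\in\R^q$,
\[
f_W(s):=\int_{\{Wx=s\}}\prod_if_i(x_i)\,dx\ \le\ e^{5q/2}\,e^{-\nm{s-Wm}^2/2}\prod_iM_i^{\gamma_i}.
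\]
\end{lemma}

\begin{proof}
The geometric Brascamp--Lieb inequality \cite{Ball89} states the following. If unit vectors $\theta_i$ in a Euclidean space $E$ and weights $\beta_i>0$ satisfy $\sum_i\beta_i\theta_i\theta_i^\top=I_E$, then for all non-negative integrable $h_i$,
\[
\int_E\prod_ih_i(\ip{\theta_i}{x})^{\beta_i}dx\le\prod_i\Big(\int h_i\Big)^{\beta_i}.
\]
Apply it with $E=\ker W$ and $P_Ee_i=\sqrt{\beta_i}\,\theta_i$, so that $\beta_i=1-\gamma_i$. For bounded integrable $F_i\ge0$ we obtain
\begin{equation}\label{eq:BL}
\int_{\{Wx=s\}}\prod_iF_i(x_i)\,dx\le\prod_i\Big(\beta_i^{-1/2}\int F_i^{1/\beta_i}\Big)^{\beta_i}
\le e^{q/2}\prod_i\Big(\int F_i\Big)^{1-\gamma_i}(\sup F_i)^{\gamma_i}.
\end{equation}
Here we used $\beta^{-\beta}\le e^{1-\beta}$ and $\sum_i\gamma_i=q$. A factor with $\beta_i=0$ is constant on the section and is bounded by $\sup F_i$.

Now let $\lambda=W^\top(s-Wm)$ and $F_i(x)=f_i(x)e^{\lambda_i(x-m_i)}$. On the section we have $\ip{\lambda}{x-m}=\nm{s-Wm}^2=\nm\lambda^2$, so the left side of \eqref{eq:BL} equals $e^{\nm\lambda^2}f_W(s)$. Hoeffding's lemma gives $\int F_i\le e^{\lambda_i^2/2}$. Also, $\sup F_i\le M_ie^{2|\lambda_i|}\le M_ie^{2+\lambda_i^2/2}$. Substituting these into \eqref{eq:BL} proves the claim.
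\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Put
\[
h_i=\tau(G\xi)_i,\qquad v_i=\mu_i+g_i,\qquad \ell_i=1+|\mu_i|,\qquad X_i=\ell_iv_i,\qquad t_i=\ell_ih_i .
\]
Then $y_i=\zeta_i\sign(X_i+t_i)$, and $h_i\sim N(0,\tau^2)$ is independent of $(\mu,g)$. Let $J=\{i:|X_i|\le1\}$. We give the observer the extra information $R=(J,(X_i)_{i\notin J})$. Since $(\Omega,R)$ is independent of $\xi$,
\[
I(\xi;\Omega,y,s)\le I(\xi;y\mid\Omega,R)+I(\xi;s\mid\Omega,R,y).
\]

\emph{Step 1: two moments.} If $i\in J$, then $|v_i|\le1$. Hence
\begin{equation}\label{eq:in}
\E\big[1_{i\in J}\,t_i^2\big]\le\tau^2\alpha\int(1+|x|)^2\Pr(|x+g_i|\le1)\,dx\le C\alpha\tau^2 .
\end{equation}
If $i\notin J$, then $|v_i|(1+|v_i|+|g_i|)>1$, which forces $|v_i|>1/(2+|g_i|)$. Given $g_i$, the density of $v_i$ is at most $\alpha$. Hence
\begin{equation}\label{eq:out}
\E\big[1_{i\notin J}\,v_i^{-2}\big]\le2\alpha\,\E(2+|g_i|)\le C\alpha .
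\end{equation}

\emph{Step 2: the rows in $J$.} Given $(\xi,\Omega,R)$, the variables $X_i$, $i\in J$, are independent. Their densities on $[-1,1]$ are $\psi_i(x)\propto\exp(x\mu_i/\ell_i-x^2/(2\ell_i^2))$, so $c\le\psi_i\le C$. For either value of $y_i$, define
\[
P_i(t)=\int\psi_i(x)\frac{1+\kappa y_i\sign(x+t)}2\,dx,\qquad
f_{i,t}(x)=\psi_i(x)\frac{1+\kappa y_i\sign(x+t)}{2P_i(t)}.
\]
Thus $P_i(t_i)$ is the conditional probability of the label, and $f_{i,t_i}$ is the density of $X_i$ after conditioning on the label as well. Let $m_i(t)$ be the mean of $f_{i,t}$.

Both $P_i(t)$ and $P_i(t)m_i(t)$ are $C\kappa$-Lipschitz in $t$. If $\kappa|t|\le1/4$, then $\kappa\le1/2$ or $|t|\le1/2$, and in either case $P_i(t)\ge c$. Together with $|m_i|\le1$, this shows that whenever $P_i(t)>0$,
\begin{equation}\label{eq:mean}
|m_i(t)-m_i(0)|\le C\kappa|t|,\qquad f_{i,t}\le C/P_i(t).
\end{equation}

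\emph{Step 3: information in the labels.} Given $(\xi,\Omega,R)$ the labels are independent, and we use a product reference law. For $i\in J$ the reference is $P_i(0)$. Bounding KL by $\chi^2$, the divergence is at most $C\kappa^2t_i^2$.

For $i\notin J$ the reference is the law of $y_i$ given $v_i$ alone. The label depends on $h_i$ only through the event $\sign(v_i+h_i)\ne\sign(v_i)$, which has probability $\eta_i=\Phi(-|v_i|/\tau)$ given $v_i$. The divergence averaged over $h_i$ is therefore at most the binary entropy of $\eta_i$, which is at most $2\sqrt{\eta_i}$. If $\kappa\le1/2$, the $\chi^2$ bound gives $6\kappa^2\eta_i$ instead. In both cases the averaged divergence is at most
\begin{equation}\label{eq:flip}
8\kappa^2\sqrt{\Phi(-|v_i|/\tau)}\le C\kappa^2\tau^2/v_i^2 .
\end{equation}
By \eqref{eq:in} and \eqref{eq:out}, $I(\xi;y\mid\Omega,R)\le C\kappa^2n\alpha\tau^2$.

\emph{Step 4: information in the measurements.} Fix $(\Omega,R,y)$, where $\Omega$ includes any randomness of the observer. A linear measurement of $g$ is then equivalent to one of $X_J$. By Gram--Schmidt and padding, we may assume that exactly $q'=\min\{q,|J|\}$ orthonormal measurements of $X_J$ are made.

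Let $W(s)$ be the matrix of these measurements, whose $l$th row depends only on $s_1,\dots,s_{l-1}$. Applying Fubini's theorem one measurement at a time shows that the density of the outcomes at $s$ is the integral of the density of $X_J$ over $\{x:W(s)x=s\}$. Given $\xi$, the density of $X_J$ is $\prod_{i\in J}f_{i,t_i}$. So Lemma~\ref{lem:BL} applies at each $s$, with $m=(m_i(t_i))_{i\in J}$ and $M_i=C/P_i(t_i)$.

As the reference law, take the outcomes of the same strategy applied to a vector with law $N(m^0,2I)$, where $m^0=(m_i(0))_{i\in J}$. This law does not depend on $\xi$, and its density is $(4\pi)^{-q'/2}\exp(-\nm{s-W(s)m^0}^2/4)$. Since
\[
\nm{s-Wm^0}^2\le2\nm{s-Wm}^2+2\nm{m-m^0}^2,
\]
the log-likelihood ratio is, for every $s$, at most
\[
Cq+\sum_{i\in J}\gamma_i\log\frac1{P_i(t_i)}+\frac12\nm{m-m^0}^2
\le Cq+\sum_{i\in J}1_{\kappa|t_i|>1/4}\log\frac1{P_i(t_i)}+C\kappa^2\sum_{i\in J}t_i^2 .
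\]
Here we used \eqref{eq:mean}, $0\le\gamma_i\le1$ and $\sum_i\gamma_i=q'$.

Given $(\xi,\Omega,R)$, the expectation of $\log(1/P_i(t_i))$ is the entropy of $y_i$, which is at most $\log2$. Moreover, $1_{\kappa|t_i|>1/4}\le16\kappa^2t_i^2$. Now \eqref{eq:in} gives $I(\xi;s\mid\Omega,R,y)\le C(q+\kappa^2n\alpha\tau^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\mathcal D(d,k)$ be the uniform distribution on the vectors in $\R^d$ with exactly $k$ non-zero entries, each equal to $\pm1/\sqrt k$. We need two more lemmas.

\begin{lemma}\label{lem:subspace}
If $\xi\sim\mathcal D(d,k)$ and $U$ is a fixed subspace with $\dim U\le c\sqrt{kd}$, then
\[
\Pr\big(\nm{P_U\xi}^2>1/2\big)\le e^{-ck\log(ed/k)}.
\]
\end{lemma}

\begin{proof}
Write $P=P_U$ and $\sqrt k\,\xi=\sum_{l\le k}\sigma_le_{j_l}$, with independent random signs $\sigma_l$ and with indices $j_l$ sampled without replacement. Suppose first that $d/k\ge C_1$, for a large constant $C_1$. If $\nm{P\xi}^2>1/2$, then one of the following occurs.

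(a) $\sum_lP_{j_lj_l}>k/4$. Then at least $k/8$ of the $j_l$ lie in $\{j:P_{jj}>1/8\}$, a set of size at most $8\dim U\le\sqrt{kd}$. This has probability at most $2^k(k/d)^{k/16}$.

(b) $\sum_{l\ne l'}\sigma_l\sigma_{l'}P_{j_lj_{l'}}>k/4$. Averaging over all $S\subset\{1,\dots,k\}$, we find one for which
\[
\sum_{l\in S}\sigma_lv_{j_l}>k/16,\qquad\text{where } v=P\sum_{l\notin S}\sigma_le_{j_l}.
\]
As $\nm v^2\le k$, the set $H=\{j:|v_j|>1/32\}$ has at most $2^{10}k$ elements. The indices outside $H$ contribute at most $k/32$ to the sum. By Cauchy--Schwarz, at least $2^{-10}k$ of the $j_l$ with $l\in S$ therefore lie in $H$. For fixed $S$, the set $H$ is determined by the indices and signs outside $S$. A union bound shows that (b) has probability at most $4^k(2^{11}k/d)^{2^{-10}k}$.

For $C_1$ large, the two bounds sum to at most $e^{-ck\log(ed/k)}$.

Now suppose that $d/k<C_1$. For $c$ small we have $\dim U\le k/8$. With an independent $g\sim N(0,I_d)$, averaging over the signs gives
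\[
\E e^{k\nm{P\xi}^2/4}=\E e^{\sqrt{k/2}\,\ip{Pg}{\xi}}\le\E e^{\nm{Pg}^2/4}=2^{\dim U/2}.
\]
Markov's inequality bounds the probability by $e^{-k/16}$, which suffices in this range.
\end{proof}

The next lemma shows that an unexposed block behaves like the noise in Lemma~\ref{lem:mask}. Let $B$ be a standard Gaussian matrix with $n$ rows, $\xi$ a fixed unit vector, and $z=B\xi$. Let $V$ be a standard Brownian motion in $\R^n$, independent of everything else, and set
\begin{equation}\label{eq:Y}
Y(t)=tz+V(t)\quad(0\le t\le1),\qquad g=\sqrt2\,\big(z-Y(1)/2\big).
\end{equation}
A covariance computation shows that $g\sim N(0,I_n)$ and that $g$ is independent of the path $Y$.

\begin{lemma}\label{lem:sim}
Let $O$ be a random element such that $(z,O)$ is independent of $B(I-\xi\xi^\top)$. Consider a procedure that is given a function of $(z,O)$ and makes adaptive queries $Bu$ and $B^\top w$. Suppose that the span $U$ of its forward queries always satisfies $\nm{P_U\xi}^2\le1/2$. Then the answers can be simulated, with the correct conditional law given $(z,O)$, from $\xi$, the path $Y$, independent randomness, and one linear measurement of $g$ per backward query.
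\end{lemma}

\begin{proof}
Every $u\in U$ satisfies $|\ip u\xi|\le\nm{u-\ip u\xi\xi}$. So $U$ is the graph of a linear functional of norm at most $1$ over its projection onto $\xi^\perp$. By Gram--Schmidt, we may assume that the forward queries are $u_l=f_l+\lambda_l\xi$, where the $f_l$ are orthonormal in $\xi^\perp$ and $\sum_l\lambda_l^2\le1$. We may also assume that the backward queries are orthonormal.

At any time, let $F$ be the span of $\xi$ and the $f_l$ used so far, and let $W$ be the span of the backward queries so far. Given $(z,O)$ and the past, the matrix $P_{W^\perp}BP_{F^\perp}$ is a standard Gaussian map from $F^\perp$ to $W^\perp$. This is the usual Gaussian conditioning argument (see \cite{BM11}). It follows by induction, because each query reveals one row or one column of that matrix in a basis determined by the past.

Consequently, a new forward answer has the conditional law of
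\[
P_WBu_l+P_{W^\perp}(\lambda_lz+g'),
\]
and a new backward answer has the conditional law of
\[
\ip wz\,\xi+\sum_l\big(\ip w{Bu_l}-\lambda_l\ip wz\big)f_l+P_{F^\perp}g''.
\]
Here $g'$ and $g''$ are fresh standard Gaussian vectors. The matrix $P_WB$ in the first formula and the vectors $Bu_l$ in the second are known from earlier answers.

To produce $\lambda_lz+g'$, take the increment of $Y$ over the next unused interval of length $\lambda_l^2$ and divide it by $\lambda_l$. If $\lambda_l=0$, use a fresh Gaussian vector. By the strong Markov property of $V$ this has the right conditional law, and the intervals fit into $[0,1]$. To produce $\ip wz$, measure $\ip wg$ and use \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The prior.} For $1\le j\le T+1$, let
\[
\beta_j=2^{-(T+3-j)}+\frac1{2(T+1)},
\]
so that $\sum_j\beta_j\le1$. Put $k_j=\lfloor\beta_jk\rfloor$ for $j\le T$, and $k_{T+1}=k-\sum_{j\le T}k_j$. By \ref{a3} we have $\beta_jk\ge1$, hence $k_j\ge\beta_jk/2$. Choose disjoint blocks of $d_j=k_j\lfloor d/k\rfloor$ coordinates. Then
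\begin{equation}\label{eq:sizes}
K_j:=k_j\log(ed_j/k_j)\ge\beta_jK/4,\qquad \sqrt{k_jd_j}\ge\sqrt{kd}/(12T).
\end{equation}

For a small constant $c_1$, define $\delta_1=1$ and
\[
\delta_{j+1}^2=c_14^{-(T+1-j)}\rho\,\delta_j\qquad(1\le j\le T).
\]
All $\delta_j$ are at most $1$, so $\Delta^2:=\sum_j\delta_j^2\le2$. Unrolling the recursion and using $\sum_{i\ge1}i2^{-i}=2$ gives
\begin{equation}\label{eq:delta}
\delta_{j+1}\ge\frac{c_1}{16}\,4^{-(T-j)}\rho^{1-2^{-j}}\qquad(0\le j\le T).
\end{equation}
Draw independent $\xi_j\sim\mathcal D(d_j,k_j)$ on the blocks, and let $\xb=\Delta^{-1}\sum_j\delta_j\xi_j$. Write $A_j$ for the columns of $A$ in block $j$, and $z_j=A_j\xi_j$.

For $j\le T$, let $U_j$ be the span of the restrictions to block $j$ of the forward queries in rounds $1,\dots,j$. Let $U_{T+1}$ be the span of the restriction of $\xh$ to block $T+1$. Define the events
\[
E_j=\{\nm{P_{U_j}\xi_j}^2>1/2\}.
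\]
Each $U_j$ has dimension at most $r$. By \ref{a3} and \eqref{eq:sizes}, Lemma~\ref{lem:subspace} applies to subspaces of this dimension in every block.

\emph{The first round.} The law of $y$ is the same for all unit vectors $\xb$. Hence $U_1$ is independent of $\xi_1$, and $\Pr(E_1)\le e^{-cK_1}$.

\emph{From $j$ to $j+1$.} Consider an auxiliary procedure that is given $y$, all $\xi_l$ with $l\ne j+1$, and all columns of $A$ outside block $j$. It runs the decoder through round $j$, querying $B=A_j$ as needed, and outputs $U_{j+1}$, which is determined by then. However, if a list of forward queries would bring the squared projection of $\xi_j$ above $1/2$, it stops before submitting that list and outputs $\{0\}$. Call the output $\tilde U$. Outside $E_j$ we have $\tilde U=U_{j+1}$.

Apply Lemma~\ref{lem:sim} conditionally on $\xi_j$, with $O$ consisting of the other $\xi_l$, the other columns, the flips, and the decoder's randomness. Without changing the joint law of $(\xi_{j+1},\tilde U)$, we may then regard $\tilde U$ as a function of $(\Omega,y)$ and at most $q$ adaptive linear measurements of $g$. Here $\Omega$ consists of the $\xi_l$ with $l\ne j+1$, the columns outside block $j$, the path $Y$, and auxiliary randomness. It is independent of $(\xi_{j+1},g,\zeta)$.

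Since $z_j=Y(1)/2+g/\sqrt2$, the labels have the form in Lemma~\ref{lem:mask} with
\[
\xi=\xi_{j+1},\qquad G=A_{j+1},\qquad \tau=\frac{\sqrt2\,\delta_{j+1}}{\delta_j},\qquad
\mu=\frac{Y(1)}{\sqrt2}+\frac{\sqrt2}{\delta_j}\sum_{l\ne j,j+1}\delta_lz_l .
\]
The vector $\mu$ is independent of $G$. Its coordinates are Gaussian with variance at least $\delta_j^{-2}$, owing to $Y(1)$ when $j=1$ and to the term $l=1$ otherwise. So we may take $\alpha=\delta_j$, and
\[
I(\xi_{j+1};\tilde U)\le C\big(q+\kappa^2n\,\delta_{j+1}^2/\delta_j\big)=C\big(q+c_14^{-(T+1-j)}K\big).
\]
By Lemma~\ref{lem:subspace}, \eqref{eq:fano} and \eqref{eq:sizes},
\[
\Pr(E_{j+1}\setminus E_j)\le\frac{C\big(q+c_14^{-(T+1-j)}K\big)}{\beta_{j+1}K}\le\frac{CqT}K+Cc_12^{-(T+1-j)}.
\]

\emph{Conclusion.} Summing over $j$, and using $e^{-cK_1}\le CT/K$, we get
\[
\Pr(E_{T+1})\le CqT^2/K+Cc_1\le1/10
\]
when $c_0$ and $c_1$ are small. Outside $E_{T+1}$, the distance from $\xi_{T+1}$ to $U_{T+1}$ is at least $1/\sqrt2$. By \eqref{eq:delta}, it follows that
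\[
\nm{\xh-\xb}\ge\frac{\delta_{T+1}}{\sqrt2\,\Delta}\ge\frac{c_1}{32}\rho^{1-2^{-T}}.
\]
This holds with probability at least $9/10$ under the prior, and hence for some fixed $\xb$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:step}
Let $u$ be a fixed signal and $b\in(0,1]$, with $b=1$ or $\nm{u-\xb}\le b$. Apply \eqref{eq:step} to $m$ fresh samples, and let $K\le L\le c\kappa^2bm$. With probability at least $1-e^{-L}$, the new iterate is within $C\sqrt{bL/(\kappa^2m)}$ of $\xb$.
\end{lemma}

\begin{proof}
Let $\Sigma=I-(1-b^2)uu^\top$, so that the matrix in \eqref{eq:step} is $\Sigma^{-1}$. For $g\sim N(0,I_d)$ and any function $F$, we have $\E[\omega_iF(a_i)]=b\,\E F(\Sigma^{1/2}g)$. Put $\sigma=\nm{\Sigma^{1/2}\xb}$. Then
\[
\sigma^2=b^2\ip u\xb^2+1-\ip u\xb^2\in[b^2,2b^2],
\]
and
\begin{equation}\label{eq:Lambda}
\E v=\kappa b\,\Sigma^{-1/2}\,\E\big[g\sign(\ip g{\Sigma^{1/2}\xb})\big]=\Lambda\xb,\qquad
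\Lambda=\sqrt{2/\pi}\,\kappa b/\sigma\ge c\kappa .
\end{equation}

Let $Z=\Sigma^{1/2}(v-\E v)$, which is the centered average of the vectors $\omega_iy_i\Sigma^{-1/2}a_i$. As $0\le\omega_i\le1$, for every unit vector $\theta$ and integer $l\ge2$,
\[
\E\big|\omega_i\ip\theta{\Sigma^{-1/2}a_i}\big|^l\le b\,\E|g_1|^l .
\]
Bernstein's inequality then gives, for all $s>0$,
\begin{equation}\label{eq:bern}
\Pr\Big(|\ip\theta Z|>C\big(\sqrt{bs/m}+s/m\big)\Big)\le2e^{-s}.
\end{equation}
Let $N$ be the largest norm of the restriction of $Z$ to at most $2k$ coordinates. Take a union bound over $1/2$-nets of the corresponding spheres, which have at most $e^{CK}$ points in all. It shows that $N\le C\sqrt{bL/m}$ with probability at least $1-e^{-L}$.

With $\eta=(b^{-1}-1)\ip uZ$ we have $\Sigma^{-1/2}Z=Z+\eta u$. Therefore
\begin{equation}\label{eq:decomp}
v=(\Lambda+\eta)\xb+Z+\eta(u-\xb),\qquad \nm{\eta(u-\xb)}\le|\ip uZ|\le N .
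\end{equation}
The upper bound on $L$ ensures that $|\eta|\le N/b\le\Lambda/2$.

Let $S$ be the union of the supports of $\Hk(v)$ and $\xb$. Since $\Hk(v)$ is a best $k$-sparse approximation of $v_S$,
\[
\nm{\Hk(v)-(\Lambda+\eta)\xb}\le2\nm{v_S-(\Lambda+\eta)\xb}\le4N .
\]
After normalization, the error is at most $8N/(\Lambda+\eta)\le16N/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $C_04^T\rho\le1$, that is, $\rho_1\le b_0$. Since $\rho_t$ is decreasing, induction gives $\rho_t\le b_t\le b_{t-1}$ for all $t$.

In round $t$, apply Lemma~\ref{lem:step} with $L=2^{T+1-t}K$ and $m=|S_t|\ge n/2^{T+2-t}$. We have $L/(\kappa^2m)\le2\rho_t/C_0\le2b_{t-1}/C_0$. For $C_0$ large, the lemma applies and the new error is at most $b_t$. The failure probabilities sum to at most $\sum_{i\ge1}e^{-2^iK}\le e^{-K}$. Finally,
\[
b_T=\prod_{i=1}^T(C_04^i\rho)^{2^{-i}}\le16C_0\,\rho^{1-2^{-T}}.
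\]

If $T$ was decreased to $T'\ge0$, then $1/\rho<C_04^{T'+1}$. This gives $\rho^{1-2^{-T'}}\le4C_0\rho\le4C_0\rho^{1-2^{-T}}$, so the bound for $T'$ implies the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy} and Theorem~\ref{thm:supp}}

Both proofs use a bound for decoders that see all of $A$.

\begin{lemma}\label{lem:full}
Let $\xb=(1,\delta\xi)/\Delta$, where $\xi\sim\mathcal D(d-1,k-1)$, $0<\delta\le1$ and $\Delta^2=1+\delta^2$. Under \eqref{eq:model}, we have $I(\xi;A,y)\le C\kappa^2n\delta$. Under \eqref{eq:noisy} with $\delta\le\nu$, we have $I(\xi;A,y)\le C\kappa^2n\delta^2/\nu$.
\end{lemma}

\begin{proof}
Write $A=(z,G)$, where $z$ is the first column. Under \eqref{eq:model}, the argument for \eqref{eq:flip} bounds the contribution of row $i$ by $8\kappa^2\E\sqrt{\Phi(-|z_i|/\delta)}\le C\kappa^2\delta$.

Under \eqref{eq:noisy}, put $\mu=z/(\Delta\nu)$, $\tau=\delta/(\Delta\nu)\le1$ and $h=\tau G\xi$. The density of $\mu_i$ is at most $\nu$. For normal noise, apply Lemma~\ref{lem:mask} with $q=0$. For logistic noise, $\E[y_i\mid A,\xi]=\kappa\theta(\mu_i+h_i)$ with $\theta(t)=\tanh(t/2)$. We have $\theta'=(1-\theta^2)/2$ and $\theta'(t+s)\le e^{|s|}\theta'(t)$. So the $\chi^2$ divergence from the law with $h_i=0$ is at most $\kappa^2h_i^2e^{2|h_i|}\theta'(\mu_i)$, whose expectation is at most $C\kappa^2\tau^2\nu$.
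\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
\emph{Lower bound.} In Section~\ref{app:lower}, include $\varepsilon$ in $O$ and $\Omega$, and add $\sqrt2\,\Delta\nu\varepsilon/\delta_j$ to $\mu$. The density bound on $\mu_i$ still holds, so the same proof gives the term $\rho^{1-2^{-T}}$. This term dominates if $\nu\le\rho$.

If $\nu>\rho$, apply Lemma~\ref{lem:full} with $\delta=c\sqrt{\rho\nu}$. The information is then a small multiple of $K$, and $K\ge1/c_0$ by \ref{a3}. By Lemma~\ref{lem:subspace} and \eqref{eq:fano}, the span of the last $d-1$ coordinates of $\xh$, viewed as one vector, captures more than half of $\nm\xi^2$ with probability at most $1/10$. Otherwise the error is at least $\delta/2$. We use whichever of the two priors gives the larger bound.

\emph{Upper bound.} When $b\ge\nu$, the only change in Lemma~\ref{lem:step} is that the factor $\sqrt{2/\pi}$ in \eqref{eq:Lambda} becomes
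\[
2\,\E\varphi(\nu\varepsilon_1/\sigma)\ge2\,\E\varphi(\varepsilon_1)\ge c.
\]
The width in round $t$ still lies in $[\rho_t,1]$, so the final error is at most $b_T$. If the width $\nu$ is never used, then $b_T$ is as before. If it is last used in round $T+1-j$, then
\[
b_T\le16C_0\,\rho\,(\nu/\rho)^{2^{-j}}\le16C_0\max\{\rho,\sqrt{\rho\nu}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supp}]
(i) Since $\xb_{\min}\le1/\sqrt k$, the hypothesis forces $\rho$ to be small, so at least one round is run. As in the proof of Theorem~\ref{thm:upper}, we may assume that $T$ was not decreased.

In the last round, apply \eqref{eq:bern} to $\theta\in\{u,e_1,\dots,e_d\}$ with $s=C\log d$, noting that $\log d\le K\le bm$. By \eqref{eq:decomp}, with the stated probability,
\[
\Big\lVert\frac v{\Lambda+\eta}-\xb\Big\rVert_\infty\le C\sqrt{\frac{b_{T-1}\log d}{\kappa^2n}}\le C\sqrt{\frac{\log d}K}\,b_T\le\frac{C\rho^{1-2^{-T}}}{\sqrt k}.
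\]
When this is less than $\xb_{\min}/2$, the $k$ largest entries of $v$ are those in $\supp(\xb)$.

(ii) We may assume that the decoder reports at most $k$ coordinates. By \ref{a3} we have $d\ge K\ge1/c_0$, so $d/k\ge d^{0.1}$ exceeds any given constant when $c_0$ is small.

Suppose first that $\rho^{-2^{-T}}\ge2$, and use the prior of Section~\ref{app:lower}. With $l=T-j$, inequality \eqref{eq:delta} gives
\[
\delta_{j+1}\ge\frac{c_1}{16}\,2^{2^l-1-2l}\rho^{1-2^{-T}}\ge\frac{c_1}{32}\rho^{1-2^{-T}}.
\]
Hence $\xb_{\min}\ge c\rho^{1-2^{-T}}/\sqrt k$. Redefine $U_{T+1}$ as the span of the reported coordinates in block $T+1$. Its dimension is at most $k\le c\sqrt{k_{T+1}d_{T+1}}$, so the bound $\Pr(E_{T+1})\le1/10$ still holds. Exact recovery implies $E_{T+1}$.

If $\rho^{-2^{-T}}<2$, use the prior of Lemma~\ref{lem:full} with $\delta=c\rho\ge c\rho^{1-2^{-T}}/2$. Apply Lemma~\ref{lem:subspace} and \eqref{eq:fano} to the span of the reported coordinates other than the first. The success probability is at most $1/10$, even with full access to $A$.
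\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

\begin{proof}
\emph{The prior and the oracle.} Let $L$ be the least even integer above $\log(10Q)$. By assumption, $k$ is large and $L\le k/4$. Put
\[
\rho'=\min\{1,\ c_2pk/(\kappa^2nL)\},\qquad \delta_1=1,\qquad \delta_{t+1}=\sqrt{\rho'\delta_t},
\]
where $c_2$ is small. The $\delta_t$ are non-increasing, and $\delta_{T+1}=\rho'^{\,1-2^{-T}}$.

Let $H$ be the span of $e_2,\dots,e_k$, and let $\xi_t,\xi_t'$ be independent with law $N(0,P_H/(k-1))$. Define $x_0=e_1$ and, for $1\le t\le T$,
\[
x_t=x_{t-1}+\sqrt{\delta_t^2-\delta_{t+1}^2}\,\xi_t,\qquad x_t'=x_t+\delta_{t+1}\xi_t'.
\]
The signal is $\xb=x/\nm x$, where $x=x_T+\delta_{T+1}\xi_{T+1}$. In the \emph{ideal run}, each query of batch $t$ is answered by its exact expectation under the signal $x_t'/\nm{x_t'}$. We show that these answers are valid with high probability.

Condition on the algorithm's randomness and on $\xi_l,\xi'_l$ for $l<t$. This fixes batch $t$, and $x$ has the conditional law $\mathcal N=N(x_{t-1},\delta_t^2P_H/(k-1))$. Write a query as $f(a,y)=f_0(a)+yf_1(a)$, and put $M^2=\E f_1(a)^2$. Under every signal,
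\[
\Var(f)\ge\E\Var(f\mid a)=(1-\kappa^2)M^2\ge2pM^2 .
\]
Up to an additive constant, the expectation of $f$ is $F(x)=\kappa\,\E[f_1(a)\sign(\ip ax)]$. Let $F_\eta$ be the smooth function obtained by replacing $\sign(\cdot)$ with $2\Phi(\cdot/\eta)-1$. With $\varphi_\eta$ the density of $N(0,\eta^2)$,
\[
\nabla F_\eta(x)=2\kappa\,\E\big[f_1(a)\,a\,\varphi_\eta(\ip ax)\big].
\]

\emph{A bound on the gradient.} Let $x,\tilde x$ be independent with law $\mathcal N$, and let $D(x,\tilde x)$ be the area of the parallelogram that they span. Let $v(x)$ be a unit vector in the direction of $\nabla F_\eta(x)$. For any $\psi\ge0$ with $\E\psi(x)^{L/(L-1)}\le1$, Cauchy--Schwarz in the variable $a$ gives
\[
\E\big[\psi(x)\nm{\nabla F_\eta(x)}\big]\le2\kappa M\,\big(\E[\psi(x)\psi(\tilde x)\Gamma(x,\tilde x)]\big)^{1/2},
\]
where
\[
\Gamma(x,\tilde x)=\E_a\big[\ip a{v(x)}\ip a{v(\tilde x)}\varphi_\eta(\ip ax)\varphi_\eta(\ip a{\tilde x})\big].
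\]
Weighting the law of $a$ by the two factors $\varphi_\eta$ yields a multiple of a centered Gaussian law with covariance at most $I$. The multiple is at most $1/(2\pi D)$, because it is the density at the origin of $(\ip ax,\ip a{\tilde x})$ plus independent $N(0,\eta^2I_2)$ noise. Thus $|\Gamma|\le1/(2\pi D)$.

Since $\nm x\ge1$, the area $D$ is at least the norm of the projection of $\tilde x$ onto $H\cap x^\perp$. So $(k-1)D^2/\delta_t^2$ stochastically dominates $\chi^2_{k-2}$. As $\E(\chi^2_{k-2})^{-L/2}\le(k-2-L)^{-L/2}$, we get $(\E D^{-L})^{1/L}\le2/\delta_t$. H\"older's inequality and duality now give
\begin{equation}\label{eq:grad}
\big(\E\nm{\nabla F_\eta(x)}^L\big)^{1/L}\le C\kappa M/\sqrt{\delta_t}.
\end{equation}

\emph{Validity of the answers.} We use the rotation argument of Maurey and Pisier \cite{Pisier86}. Given $x_t$, the vectors $x-x_t$ and $x_t'-x_t$ are independent with law $N(0,\delta_{t+1}^2P_H/(k-1))$. Let
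\[
x(\theta)=x_t+(x_t'-x_t)\cos\theta+(x-x_t)\sin\theta .
\]
For each $\theta$, the point $x(\theta)$ has law $\mathcal N$. Its derivative is independent of it and has law $N(0,\delta_{t+1}^2P_H/(k-1))$. Integrate the derivative of $F_\eta(x(\theta))$ over $[0,\pi/2]$, apply Minkowski's inequality and \eqref{eq:grad}, and let $\eta\to0$ using Fatou's lemma. For $c_2$ small, we obtain
\[
\big(\E|F(x)-F(x_t')|^L\big)^{1/L}\le C\delta_{t+1}\sqrt{\frac Lk}\,\frac{\kappa M}{\sqrt{\delta_t}}
=C\kappa M\sqrt{\frac{L\rho'}k}\le\frac Me\sqrt{\frac{2p}n}.
\]
By Markov's inequality, each answer is invalid with probability at most $e^{-L}\le1/(10Q)$.

The actual oracle gives the ideal answer when it is valid, and the true expectation otherwise. With probability at least $9/10$, the actual run coincides with the ideal run.

\emph{The error.} The output $\xh$ of the ideal run and the vector $x_T$ are jointly independent of $\xi_{T+1}$. Since $k$ is large, with probability at least $9/10$ the projection of $x$ onto $H\cap\xh^\perp$ has norm at least $\delta_{T+1}/2$, and $\nm x\le2$. In that case $\nm{\xh-\xb}\ge\delta_{T+1}/4$. Fixing the variables $\xi_t,\xi_t'$ by averaging proves the lower bound.

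\emph{The upper bound.} In each round, query the $d$ coordinates of $\omega y\Sigma^{-1/2}a$, in the notation of Lemma~\ref{lem:step}. Multiply the vector of answers by $\Sigma^{-1/2}$ to form $v$. Each query has variance at most $b$, so the proof of that lemma applies with $N\le\sqrt{2kb/n}$. If $Ck/(\kappa^2n)\le1$, the errors are therefore bounded by $b_t=(Ckb_{t-1}/(\kappa^2n))^{1/2}$, starting from $b_0=1$, which gives the claim. Otherwise the claim is trivial.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABK17} J.~Acharya, A.~Bhattacharyya, and P.~Kamath. Improved bounds for universal one-bit compressive sensing. In \emph{ISIT}, 2017.
\bibitem{BBZ07} M.-F.~Balcan, A.~Broder, and T.~Zhang. Margin based active learning. In \emph{COLT}, 2007.
\bibitem{Ball89} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1376, 1989.
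\bibitem{BM11} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans.\ Inform.\ Theory}, 2011.
\bibitem{BB08} P.~Boufounos and R.~Baraniuk. 1-bit compressive sensing. In \emph{CISS}, 2008.
\bibitem{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{CMW20} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. In \emph{COLT}, 2020.
\bibitem{CM26} J.~Chen and A.~Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120, 2026.
\bibitem{CMY26} J.~Chen, A.~Mazumdar, and M.~Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.
\bibitem{DF19} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019.
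\bibitem{DEM26} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DKS18} I.~Diakonikolas, D.~Kane, and A.~Stewart. Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.
\bibitem{DIPW10} K.~Do~Ba, P.~Indyk, E.~Price, and D.~Woodruff. Lower bounds for sparse recovery. In \emph{SODA}, 2010.
\bibitem{FGRVX17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J.~ACM}, 2017.
\bibitem{FJPY22} M.~Friedlander, H.~Jeong, Y.~Plan, and \"O.~Y{\i}lmaz. NBIHT: An efficient algorithm for 1-bit compressed sensing with optimal error decay rate. \emph{IEEE Trans.\ Inform.\ Theory}, 2022.
\bibitem{HM24} D.~Hsu and A.~Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. In \emph{COLT}, 2024.
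\bibitem{JLBB13} L.~Jacques, J.~Laska, P.~Boufounos, and R.~Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Trans.\ Inform.\ Theory}, 2013.
\bibitem{Kearns98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 1998.
\bibitem{LPP16} G.~Livshyts, G.~Paouris, and P.~Pivovarov. On sharp bounds for marginal densities of product measures. \emph{Israel J.\ Math.}, 2016.
\bibitem{MM22} N.~Matsumoto and A.~Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In \emph{FOCS}, 2022. arXiv:2207.03427.
\bibitem{MM25} N.~Matsumoto and A.~Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393, 2025.
\bibitem{MMu26} A.~Mazumdar and P.~Mukherjee. On the role of normalization in binary iterative hard thresholding for 1-bit compressed sensing. arXiv:2607.15530, 2026.
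\bibitem{MS25} A.~Mazumdar and N.~Sangwan. Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008, 2025.
\bibitem{MW22} A.~Montanari and Y.~Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.
\bibitem{Pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206, 1986.
\bibitem{PVY17} Y.~Plan, R.~Vershynin, and E.~Yudovina. High-dimensional estimation with geometric constraints. \emph{Information and Inference}, 2017.
\bibitem{Shen20} J.~Shen. One-bit compressed sensing via one-shot hard thresholding. arXiv:2007.03641, 2020.
\bibitem{SER18} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{ZSA20} C.~Zhang, J.~Shen, and P.~Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. In \emph{NeurIPS}, 2020.
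\bibitem{ZYJ14} L.~Zhang, J.~Yi, and R.~Jin. Efficient algorithms for robust one-bit compressive sensing. In \emph{ICML}, 2014.
\end{thebibliography}

\end{document}
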